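# Max-Linear Regression with Arbitrary Covariates in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study max-linear regression, $y=\max_{j\le k}\langle x,\beta_j\rangle+\text{noise}$, when the covariates have an arbitrary distribution on the unit ball of $\mathbb R^p$ and no initial estimate is available. Our estimator is built from anchored regression programs with sparse random anchors. It returns a max-linear function with prediction error $\varepsilon$ using
$$\exp\Big(O\big(\sqrt{p\,\log(1/\varepsilon)\,\log(k/\varepsilon)}\big)\Big)$$
observations and time. When $k$ and $1/\varepsilon$ are polynomial in $p$, this is $p^{O(\sqrt p)}$. To our knowledge, all earlier guarantees for noisy data are exponential in this regime. Sub-Gaussian noise is averaged out, and an adversarial perturbation of magnitude $\eta$ adds $2\eta$ to the error. We also prove a statistical query lower bound with the same exponent, up to an absolute constant, whenever $p^3\le 1/\varepsilon\le k\le\varepsilon^{-p}$. If the covariate distribution is stable under small shifts, the estimator also recovers the slopes, with no separation condition.

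**Index Terms**—max-linear model, anchored regression, distribution-free learning, subexponential algorithms, statistical queries

## I. Introduction

We study the estimation of a max-linear function
$$f_\star(x)=\max_{j\in[k]}\ \langle x,\beta_{\star,j}\rangle \tag{I.1}$$
from observations $y_i=f_\star(x_i)+w_i$, $i\in[n]$. The covariates $x_i$ and the slopes $\beta_{\star,j}$ lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^p$ and are otherwise arbitrary. Max-affine functions are included by holding one coordinate constant.

Kim, Bahmani, and Lee [1] showed that, for Gaussian covariates, a linear program called *anchored regression* (AR) recovers the slopes. Its anchor must be computed from an accurate initial estimate, and the estimator is not consistent under random noise. We show that convex programs of this kind solve the problem with no initial estimate, consistently, and for every covariate distribution. The cost is $e^{O(\Gamma)}$, where
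$$\Gamma:=\sqrt{p\,\log(1/\varepsilon)\,\log(k/\varepsilon)} \tag{I.2}$$
and $\varepsilon\in(0,1/2]$ is the target accuracy. We assume throughout that $k\le\varepsilon^{-p}$. That many pieces approximate every function of the form (I.1) to within $O(\varepsilon)$ on $\mathbb B$. The letters $c$ and $C$ denote positive absolute constants.

### A. Convex estimator

The optimality condition in [1, Section II] asks for an anchor in the cone generated by the covariates on which one piece is active. We guess such anchors, using only $T\ll p$ covariates for each. We also replace the constraints from individual observations by averages over adaptively chosen regions.

Fix an integer $T\ge1$, a noise parameter $\eta\ge0$, and $\delta\in(0,1)$. Set
$$M=\Big\lceil \frac{4k}{\varepsilon^{2}}\Big(\frac3\varepsilon\Big)^{p/T}\Big\rceil,\qquad N=\Big\lceil 2\Big(\frac k\varepsilon\Big)^{T}\Big(pM\log\frac3\varepsilon+\log\frac k\delta\Big)\Big\rceil,\qquad D=\Big\lceil \frac{4T}{\varepsilon^2}\Big\rceil. \tag{I.3}$$
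Let $\mu$ be the empirical distribution of $x_1,\dots,x_n$. Draw $N$ independent tuples $(z_1,\dots,z_T)$ from $\mu^{\otimes T}$. Each tuple generates the anchors $\sum_t\lambda_tz_t$, where $\lambda$ ranges over the probability vectors whose entries are multiples of $1/D$. The collection $\Theta$ of all anchors satisfies
$$|\Theta|\le N\binom{D+T}{T}\le K:=N\,(13/\varepsilon^2)^T. \tag{I.4}$$

For a region $A\subseteq\mathbb R^p$, define
$$b(A):=\frac1n\sum_{i:\,x_i\in A}(y_i+\eta)+\frac{\varepsilon}{M}. \tag{I.5}$$
This is meant to be an upper bound on $\int_Af_\star\,d\mu$. Given a finite list $\mathcal A$ of regions and an anchor $\theta$, we consider the convex program
$$\begin{array}{ll}\underset{\beta\in\mathbb B}{\text{maximize}}&\langle\theta,\beta\rangle-\frac\varepsilon2\|\beta\|_2^2\\[4pt] \text{subject to}&\displaystyle\int_A\langle x,\beta\rangle\,d\mu\le b(A)+\varepsilon\mu(A),\quad\forall A\in\mathcal A.\end{array} \tag{I.6}$$

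**Algorithm 1 (AR with sparse anchors).**

1. Draw $\Theta$ and set $\mathcal A=\emptyset$.
2. For each $\theta\in\Theta$, compute a point $\beta_\theta\in\mathbb B$ within distance $\varepsilon/4$ of the solution to (I.6).
3. Set $\hat f=\langle\cdot,\beta_\theta\rangle$ for an arbitrary $\theta$. While some $\theta$ satisfies $\int(\langle x,\beta_\theta\rangle-\hat f(x))_+\,d\mu>2/M$, replace $\hat f$ by $\max(\hat f,\langle\cdot,\beta_\theta\rangle)$.
4. Partition $\mathbb R^p$ into cells $A_1,\dots,A_m$ according to which piece of $\hat f$ is active, with ties going to the smallest index. If some cell satisfies
$$\int_{A_l}\hat f\,d\mu>b(A_l)+2\varepsilon\mu(A_l), \tag{I.7}$$
add $A_l$ to $\mathcal A$ and start a new round at Step 2. Otherwise return $\hat f$.

An anchor made of $T\ll p$ covariates cannot identify a slope. We will show that, in every round, the solutions for all the anchors together nevertheless reach the height of $f_\star$ at most covariates. The error that remains is overshoot. It has a definite sign, so it can be detected by averaging the noisy responses.

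### B. Background and motivation

Max-affine functions are a standard model for convex regression, and they are usually fitted by partitioning methods [2], [3]. Ghosh et al. [4] analyzed alternating minimization for Gaussian covariates, with an initialization whose cost is exponential in $k$. The estimator of [1], which adapts the anchored regression of Bahmani and Romberg [5], uses the same initialization. For Gaussian covariates and separated slopes, Gaitonde and Mossel [6] reduced the dependence on $k$ to $k^{O(k)}$. Under similar assumptions, Zhou [7] recently obtained polynomial time. These global methods rely on Gaussian moment identities.

For arbitrary covariates, Goel et al. [8] gave a kernel method whose running time is polynomial in $p$ but at least exponential in $1/\varepsilon$. Methods that enumerate a net of slopes take time $\varepsilon^{-\Omega(p)}$. Both costs are exponential when $1/\varepsilon\ge p$.

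The closest earlier work concerns classification without noise. Alman, Patel, and Servedio [9] and Lu [10] gave subexponential algorithms for intersections of a few halfspaces. Patel and Vempala [11] learn an intersection of $k$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{p\log(1/\rho)\log k}))$, up to polynomial factors. They guess a few negative examples that violate the same facet. They then sample a random halfspace that is consistent with these and with all the positive examples. The idea of guessing a few points, and the counting argument behind our Lemma 2, are theirs. Applied to the level sets of $f_\star$, their algorithm would give a comparable running time for noise-free regression.

That algorithm depends on correct labels, since one mislabeled positive example can exclude the true facet. Noisy responses provide no such labels. Our proof therefore differs in three ways. The counting argument is made uniform over all consistent slopes, so it applies to feasible sets that depend on the noise. A minimax argument lets anchors stand in for the unknown values of $f_\star$. The constraints are generated from the cells of the current fit, with a potential function bounding their number.

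Our lower bound uses the quadratic lifting of Klivans and Sherstov [12], which is also used by Tiegel [13], and the standard orthogonality argument for statistical queries [14], [15]. Bounds of the form $2^{\Omega(\sqrt p)}$ were known for polyhedra; see [11]. We use a large modulus and several blocks of variables to obtain the two logarithmic factors in (I.2).

### C. Contributions

Theorem 1 and Corollary 1 show that noisy max-linear regression with arbitrary covariates can be solved in time $e^{O(\Gamma)}$, with a trade-off between time and sample size. Theorem 2 shows that the statistical query complexity of the problem is $e^{\Theta(\Gamma)}$. Its range extends from polynomially many pieces to the nonparametric regime $k=\varepsilon^{-p}$. Theorem 3 recovers the slopes under a smoothness condition on the covariate distribution.

## II. Accuracy of the Convex Estimator

Let $\mathcal H_M$ be the family of intersections of at most $M$ open or closed halfspaces through the origin. It includes $\mathbb R^p$. In the main theorem, both the covariates and the noise are deterministic.

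**Theorem 1.** *Let $x_1,\dots,x_n$ and $\beta_{\star,1},\dots,\beta_{\star,k}$ be arbitrary points of $\mathbb B$. With probability at least $1-\delta$ over the anchors, the following holds simultaneously for all $w\in\mathbb R^n$ that satisfy*
$$\frac1n\sum_{i:\,x_i\in A}(w_i+\eta)\ge-\frac{\varepsilon}{M},\qquad\forall A\in\mathcal H_M. \tag{II.1}$$
*Algorithm 1 stops after $\mathrm{poly}(n,K)$ arithmetic operations. Its output $\hat f$ is a max-linear function with at most $M$ pieces, and*
$$\frac1n\sum_{i=1}^n|\hat f(x_i)-f_\star(x_i)|\le19\varepsilon+\eta+\frac1n\sum_{i=1}^nw_i. \tag{II.2}$$
*For $T=\big\lceil\sqrt{p\log(1/\varepsilon)/\log(k/\varepsilon)}\,\big\rceil$, we have $M\le e^{C\Gamma}$ and $K\le e^{C\Gamma}\log(e/\delta)$.*

Condition (II.1) holds whenever $\frac1n\sum_i(-w_i-\eta)_+\le\varepsilon/M$. In particular, it holds if $\|w\|_\infty\le\eta$, and then the error is at most $19\varepsilon+2\eta$. Upward errors of any size are allowed, and they enter only through their mean. Random noise satisfies (II.1) once $n$ is large enough, which gives the following guarantee.

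**Corollary 1.** *Let $(x_i,\xi_i)$ be i.i.d., where $x_i$ has an arbitrary distribution $\nu$ on $\mathbb B$ and $\mathbb E[e^{t\xi_i}\mid x_i]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. Let $w_i=\xi_i+a_i$, where $|a_i|\le\eta$ and the $a_i$ may depend on all the data and on the anchors. If*
$$n\ge C(1+\sigma^2)\,\frac{M^2}{\varepsilon^{2}}\Big(pM\log(n+1)+\log\frac1\delta\Big), \tag{II.3}$$
*then, with probability at least $1-3\delta$, Algorithm 1 stops after $\mathrm{poly}(n,K)$ operations and*
$$\int|\hat f-f_\star|\,d\nu\le23\varepsilon+2\eta.$$

*Proof.* See Appendix A. ∎

With the value of $T$ in Theorem 1, the sample size and the time are both $e^{O(\Gamma)}\,\mathrm{poly}(1+\sigma,\log(e/\delta))$. Larger values of $T$ save observations at the expense of time. Suppose that $k$, $1/\varepsilon$, and $\sigma$ are polynomial in $p$, and let $0<a\le1/2$. Then $T=\lceil p^{1-a}\rceil$ uses $2^{\tilde O(p^a)}$ observations and $2^{\tilde O(p^{1-a})}$ time.

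Boundedness of the covariates is not essential. Suppose only that $\mathbb E\|x\|_2^2\le p$, and divide each observation by $\max(R,\|x\|_2)$ with $R=p/\varepsilon$. The model is homogeneous, so the slopes do not change. The error on the original scale is at most $R$ times the error on the new scale, plus $2\,\mathbb E\|x\|_2\mathbf 1\{\|x\|_2>R\}\le2\varepsilon$. It thus suffices to apply Corollary 1 with $\varepsilon/R$ and $\eta/R$.

### A. Comparison with statistical query algorithms

Algorithm 1 uses the responses only through averages, so we compare it with all algorithms of that type [14]. A *statistical query algorithm* knows the covariate distribution $\nu$. It adaptively chooses functions $\phi(x,y)$ with values in $[-1,1]$. For each, it receives an arbitrary number within a tolerance $\tau$ of $\int\phi(x,f_\star(x))\,d\nu$. It *succeeds* if, for every $f_\star$ and all valid answers, it outputs with probability at least $1/2$ a function $g$ with $\int|g-f_\star|\,d\nu\le\varepsilon$. The function $g$ need not be convex.

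Let $\mathrm{SQ}(p,k,\varepsilon)$ be the least $Q$ such that, for every $\nu$ on $\mathbb B$, some algorithm succeeds with $Q$ queries of tolerance $1/Q$.

**Theorem 2.** *We always have $\mathrm{SQ}(p,k,\varepsilon)\le e^{C\Gamma}$. If $p$ exceeds an absolute constant and $p^3\le1/\varepsilon\le k\le\varepsilon^{-p}$, then also $\mathrm{SQ}(p,k,\varepsilon)\ge e^{c\Gamma}$.*

*Proof.* See Section III-A. ∎

### B. Initialization

For an arbitrary $\nu$, the slopes need not be identifiable. They can be read off from $\hat f$ if, for some $S\ge1$,
$$|\nu(E+he_a)-\nu(E)|\le S|h|\quad\text{for all Borel sets }E,\ a\in[p],\ h\in\mathbb R, \tag{II.4}$$
where $e_a$ is the $a$th coordinate vector. Any distribution satisfies (II.4) after it is blurred by uniform noise on a cube of side $1/S$. The distribution $\mathrm{Normal}(0,I_p/(4p))$ conditioned on $\mathbb B$ satisfies it with $S=O(\sqrt p)$. The condition is also preserved under mixtures.

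Let $\mathcal C_j=\{x:\langle x,\beta_{\star,j}\rangle=f_\star(x)\}$ and $\pi_{\min}=\min_j\nu(\mathcal C_j)$.

**Theorem 3.** *In the setting of Corollary 1, assume (II.4) and $\pi_{\min}>0$. Let $\Delta\in(0,1)$ and $\varepsilon=c\Delta\pi_{\min}^2/(p^3k^2S)$, and suppose that $\eta\le\varepsilon$. Using $\varepsilon^{-O(\sqrt p)}\,\mathrm{poly}(1+\sigma)$ observations and time, one can compute with probability at least $0.8$ a set of at most $k$ vectors within Hausdorff distance $3\Delta$ of $\{\beta_{\star,1},\dots,\beta_{\star,k}\}$.*

*Proof.* See Appendix B. ∎

For $\Delta$ small enough, this supplies the initial estimate required in [1]. It does so under bounded adversarial noise, which the analysis of spectral initialization in [1, Section II-B] does not cover.

### C. Comparison with earlier methods in computational cost

Table I compares the guarantees when $k$ and $1/\varepsilon$ are polynomial in $p$.

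**Table I.** Assumptions and running times.

| Method | Covariates | Noise | Also requires | Time |
|---|---|---|---|---|
| AR [1] | Gaussian | adversarial | initial estimate | polynomial |
| [6] | Gaussian | sub-Gaussian | separated slopes | $k^{O(k)}+\mathrm{poly}(p)$ |
| [7] | Gaussian | Gaussian | separated slopes | polynomial |
| [8] | arbitrary | agnostic | nothing | at least exponential in $1/\varepsilon$ |
| [11], classification | arbitrary | none | margin $1/\mathrm{poly}(p)$ | $p^{O(\sqrt p)}$ |
| Algorithm 1 | arbitrary | sub-Gaussian plus bounded adversarial | nothing | $p^{O(\sqrt p)}$ |

Our estimate may have many more than $k$ pieces. Some surplus is unavoidable, as a coloring reduction in the style of [16] shows.

Given a graph on $p$ vertices, assign the response $p^{-1/2}$ to each $e_v$, and the response $0$ to $(e_u+e_v)/2$ for each edge $uv$. A proper 3-coloring gives an exact fit with three slopes in $\{\pm p^{-1/2}\}^p$. Conversely, a three-piece fit with mean error below $p^{-3}/2$ has every error below $p^{-1/2}/2$. Coloring each vertex by its active piece is then proper. Under the exponential time hypothesis [17], finding such a fit takes time $2^{\Omega(p)}$.

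## III. Proof of Theorem 1

Algorithm 1 is defined for any probability measure $\mu$ and any set function $b$. We first analyze it in this generality, and then specialize to the data.

**Proposition 1.** *Let $\mu$ be a probability measure on $\mathbb B$. With probability at least $1-\delta$ over the tuples, the following holds for every set function $b$ such that*
$$b(A)\ge\int_Af_\star\,d\mu,\qquad\forall A\in\mathcal H_M. \tag{III.1}$$
*Algorithm 1 stops within $1+9K/\varepsilon^3$ rounds. Its output has $m\le M$ pieces, with cells $A_1,\dots,A_m$, and*
$$\int|\hat f-f_\star|\,d\mu\le18\varepsilon+\sum_{l=1}^m\Big(b(A_l)-\int_{A_l}f_\star\,d\mu\Big). \tag{III.2}$$

The proof uses two lemmas. The first shows that, whatever the feasible set, some anchor makes the solution nearly as high as a true piece at every point of a tuple.

**Lemma 1.** *Let $\mathcal Q\subseteq\mathbb B$ be closed and convex, let $\beta_\star\in\mathcal Q$, and let $z_1,\dots,z_T\in\mathbb B$. One of the anchors $\theta$ generated by this tuple has the following property. Every $\beta$ within distance $\varepsilon/4$ of the maximizer of $\langle\theta,\cdot\rangle-\frac\varepsilon2\|\cdot\|_2^2$ over $\mathcal Q$ satisfies*
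$$\langle z_t,\beta-\beta_\star\rangle\ge-\varepsilon,\qquad\forall t\in[T]. \tag{III.3}$$

*Proof.* The maximizer is the Euclidean projection $\Pi_{\mathcal Q}(\theta/\varepsilon)$. For $\beta\in\mathcal Q$ and $\lambda$ in the probability simplex, let
$$\Psi(\beta,\lambda)=\sum_{t}\lambda_t\langle z_t,\beta-\beta_\star\rangle-\frac\varepsilon2\|\beta\|_2^2.$$
This function is continuous, concave in $\beta$, and affine in $\lambda$. Both domains are compact and convex, so it has a saddle point $(\bar\beta,\bar\lambda)$. Since $\bar\beta$ maximizes $\Psi(\cdot,\bar\lambda)$, we have $\bar\beta=\Pi_{\mathcal Q}(\bar\theta/\varepsilon)$ with $\bar\theta=\sum_t\bar\lambda_tz_t$. For every $t$,
$$\langle z_t,\bar\beta-\beta_\star\rangle\ge\Psi(\bar\beta,e_t)\ge\Psi(\bar\beta,\bar\lambda)\ge\Psi(\beta_\star,\bar\lambda)\ge-\varepsilon/2.$$

Round each entry of $\bar\lambda$ up or down to a multiple of $1/D$, keeping the sum equal to one. The resulting anchor satisfies $\|\theta-\bar\theta\|_2\le T/D\le\varepsilon^2/4$. Projections are 1-Lipschitz, so $\Pi_{\mathcal Q}(\theta/\varepsilon)$ is within $\varepsilon/4$ of $\bar\beta$. Hence $\|\beta-\bar\beta\|_2\le\varepsilon/2$, which gives (III.3). ∎

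The second lemma shows that (III.3) extends from a random tuple to a set of nonnegligible measure, even when $T\ll p$. Fix an $\varepsilon$-net $\mathcal N\subset\mathbb B$ of $\mathbb B$ with $|\mathcal N|\le(3/\varepsilon)^p$ [18], and put
$$\alpha=\varepsilon/k,\qquad \gamma=\tfrac12(3/\varepsilon)^{-p/T}.$$
For $U\subseteq\mathbb B$ and $\beta_\star\in\mathbb B$, call a tuple *good for $(U,\beta_\star)$* if every $\beta\in\mathbb B$ that satisfies (III.3) also satisfies
$$\mu\{x\in U:\langle x,\beta-\beta_\star\rangle\ge-3\varepsilon\}\ge\gamma\alpha. \tag{III.4}$$

**Lemma 2.** *If $\mu(U)\ge\alpha$, then a tuple drawn from $\mu^{\otimes T}$ is good for $(U,\beta_\star)$ with probability at least $\alpha^T/2$.*

*Proof.* For $v\in\mathcal N$, let $H_v=\{x\in U:\langle x,v-\beta_\star\rangle\ge-2\varepsilon\}$. Call $H_v$ *thin* if $\mu(H_v)<\gamma\alpha$. The tuple lies in $U$ with probability at least $\alpha^T$. It lies in some thin $H_v$ with probability at most
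$$(3/\varepsilon)^p(\gamma\alpha)^T=2^{-T}\alpha^T\le\alpha^T/2.$$
So, with probability at least $\alpha^T/2$, it lies in $U$ and in no thin set.

Such a tuple is good. Indeed, let $\beta\in\mathbb B$ satisfy (III.3), and take $v\in\mathcal N$ within distance $\varepsilon$ of $\beta$. Then $H_v$ contains the tuple, so it is not thin. Every $x\in H_v$ satisfies $\langle x,\beta-\beta_\star\rangle\ge-3\varepsilon$, and (III.4) follows. ∎

*Proof of Proposition 1.* We proceed in four steps.

*Step 1: The true slopes remain feasible.* The integral $\int\hat f\,d\mu$ lies in $[-1,1]$, and each piece added to $\hat f$ raises it by more than $2/M$. Therefore $\hat f$ never has more than $M$ pieces, and its cells belong to $\mathcal H_M$.

If $\beta\in\mathbb B$ is within distance $\varepsilon$ of some $\beta_{\star,j}$, then $\langle x,\beta\rangle\le f_\star(x)+\varepsilon$ on $\mathbb B$. By (III.1), such a $\beta$ is feasible for (I.6) in every round.

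*Step 2: The algorithm stops.* The optimal value $v_\theta$ of (I.6) never increases from one round to the next. By Step 1, it lies in $[-5/4,1]$.

Suppose that (I.7) holds for the cell $A$ of the piece $\beta_\theta$, and that $A$ is added to $\mathcal A$. Every $\beta$ that is feasible afterwards satisfies
$$\mu(A)\,\|\beta_\theta-\beta\|_2\ge\int_A\langle x,\beta_\theta-\beta\rangle\,d\mu>\varepsilon\mu(A).$$
Thus $\|\beta_\theta-\beta\|_2>\varepsilon$, and $\beta$ is at distance more than $3\varepsilon/4$ from the previous exact solution. The objective is $\varepsilon$-strongly concave, so $v_\theta$ falls by at least $\frac\varepsilon2(3\varepsilon/4)^2>\varepsilon^3/4$. This can happen at most $9/\varepsilon^3$ times for each anchor, which bounds the number of rounds.

*Step 3: The fit is rarely too low.* Let $\mathcal G$ be the set of max-linear functions with at most $M$ slopes, all in $\mathcal N$. Then $|\mathcal G|\le(3/\varepsilon)^{pM}$. For $g\in\mathcal G$ and $j\in[k]$, let
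$$U_{g,j}=\{x\in\mathcal C_j\cap\mathbb B:\ g(x)<f_\star(x)-5\varepsilon\}.$$
Let $\mathcal E$ be the event that, whenever $\mu(U_{g,j})\ge\alpha$, one of the $N$ tuples is good for $(U_{g,j},\beta_{\star,j})$. By Lemma 2 and (I.3), $\mathcal E$ fails with probability at most
$$k(3/\varepsilon)^{pM}\exp(-N\alpha^T/2)\le\delta.$$
The event $\mathcal E$ does not depend on $b$. Assume that it occurs.

Consider the function $\hat f$ when the greedy selection ends in any round. Choose $g\in\mathcal G$ with $|g-\hat f|\le\varepsilon$ on $\mathbb B$. We claim that $\mu(U_{g,j})<\alpha$ for every $j$.

Suppose otherwise, and take a tuple that is good for $(U_{g,j},\beta_{\star,j})$. By Step 1, Lemma 1 applies to the current feasible set with $\beta_\star=\beta_{\star,j}$. It gives an anchor $\theta$ for which $\beta_\theta$ satisfies (III.3), and hence (III.4). On the set in (III.4),
$$\langle x,\beta_\theta\rangle\ge f_\star(x)-3\varepsilon\qquad\text{and}\qquad\hat f(x)<f_\star(x)-4\varepsilon.$$
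Consequently,
$$\int(\langle x,\beta_\theta\rangle-\hat f(x))_+\,d\mu>\varepsilon\gamma\alpha\ge2/M.$$
This contradicts the stopping rule of the greedy selection, so the claim holds.

Outside $\bigcup_jU_{g,j}$ we have $f_\star-\hat f\le6\varepsilon$, and on all of $\mathbb B$ we have $f_\star-\hat f\le2$. Therefore
$$\int(f_\star-\hat f)_+\,d\mu\le6\varepsilon+2k\alpha=8\varepsilon. \tag{III.5}$$

*Step 4: The error bound.* When the algorithm stops, (I.7) fails for every cell. Summing over the cells gives
$$\int(\hat f-f_\star)\,d\mu\le2\varepsilon+\sum_l\Big(b(A_l)-\int_{A_l}f_\star\,d\mu\Big).$$
Since $|\hat f-f_\star|=(\hat f-f_\star)+2(f_\star-\hat f)_+$, this inequality and (III.5) give (III.2). ∎

We now deduce Theorem 1. Let $\mu$ be the empirical distribution and let $b$ be given by (I.5). Then (III.1) is exactly (II.1). The sum in (III.2) equals $\eta+\frac1n\sum_iw_i+m\varepsilon/M$, which proves (II.2).

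By Step 1, each feasible set contains the ball of radius $\varepsilon/2$ about $(1-\varepsilon/2)\beta_{\star,1}$. The ellipsoid method [19] therefore finds, in $\mathrm{poly}(K)$ operations, a feasible point whose objective value is within $\varepsilon^3/32$ of the optimum. By strong concavity, this point is within $\varepsilon/4$ of the solution. Since $p$, $M$, and $1/\varepsilon$ are at most $K$, the total cost is $\mathrm{poly}(n,K)$.

Finally, the assumption $k\le\varepsilon^{-p}$ gives $\log(k/\varepsilon)\le\sqrt2\,\Gamma$. For the stated value of $T$, we have
$$\frac pT\log\frac3\varepsilon\le3\Gamma,\qquad T\log\frac k\varepsilon\le\Gamma+\log\frac k\varepsilon\le3\Gamma.$$
Together with $\log p\le C\Gamma$, these inequalities give the bounds on $M$ and $K$ through (I.3) and (I.4). This completes the proof of Theorem 1. ∎

### A. Tightness of the exponent

We prove Theorem 2. For the upper bound, apply Proposition 1 with $\mu=\nu$ and $\delta=1/2$. Let $b(A)$ be $\varepsilon/M$ plus the answer to the query $y\mathbf 1_A(x)$, asked with tolerance $\varepsilon/M$. Then (III.1) holds, and (III.2) is at most $20\varepsilon$. Each round makes at most $M$ queries. Replacing $\varepsilon$ by $\varepsilon/20$ gives $\mathrm{SQ}(p,k,\varepsilon)\le e^{C\Gamma}$.

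The lower bound follows from the next lemma.

**Lemma 3.** *Let $q$ be an odd prime, let $r,d\ge1$ be integers, and put $L=dq^2$. Suppose that*
$$r(d+1)^2\le p,\qquad L^r\le k,\qquad \varepsilon<\frac{2}{9rL^3}.$$
*Then $\mathrm{SQ}(p,k,\varepsilon)^3+1\ge q^{rd-1}/2$.*

*Proof.* Let $u=(u_1,\dots,u_r)$ be uniform on $(\{0,\dots,q-1\}^d)^r$. Let $\mathcal S$ consist of the $q^{rd-1}$ vectors $s=(s_1,\dots,s_r)$ in the same set whose first scalar entry is $1$. Fix a set $R$ of $(q-1)/2$ residues modulo $q$, and define
$$h_s(u)=\mathbf 1\{\langle s,u\rangle\bmod q\in R\}.$$
Two distinct elements of $\mathcal S$ are linearly independent modulo $q$. The functions $h_s$ are therefore pairwise independent, with common mean $\kappa=(q-1)/(2q)\in[1/3,1/2]$.

We first write $h_s$ as a max-linear function. Call $t\in\{0,\dots,L-1\}^r$ *admissible* if $\sum_at_a\bmod q\in R$. There are $\kappa L^r\le L^r-1$ admissible vectors. Each $\langle s_a,u_a\rangle$ is an integer in $[0,L-1]$, so
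$$h_s(u)=\max\Big\{0,\ \max_{t\text{ admissible}}\Big[1-\sum_{a=1}^r(\langle s_a,u_a\rangle-t_a)^2\Big]\Big\}. \tag{III.6}$$
Put $\tilde u_a=(1,u_a)$ and $\tilde s_a=(-t_a,s_a)$. These satisfy $\|\tilde u_a\|_2^2\le L$ and $\|\tilde s_a\|_2^2\le L(L-1)$. Hence the vectors
$$x(u)=\frac1{\sqrt r\,L}\bigoplus_{a=1}^r\tilde u_a\otimes\tilde u_a,\qquad \beta_{s,t}=\frac1{\sqrt r\,L^2}\bigoplus_{a=1}^r\Big(\frac1r\,e_1\otimes e_1-\tilde s_a\otimes\tilde s_a\Big)$$
lie in $\mathbb B$ after padding with zeros. Their inner product is the bracket in (III.6) divided by $rL^3$. So $f_s=h_s/(rL^3)$ is a max-linear function of $x(u)$ with at most $k$ pieces.

Let $\nu$ be the distribution of $x(u)$. For $s\ne s'$,
$$\int|f_s-f_{s'}|\,d\nu=\frac{2\kappa(1-\kappa)}{rL^3}\ge\frac4{9rL^3}>2\varepsilon.$$
Thus any output $g$ is $\varepsilon$-accurate for at most one $s$.

Since $f_s$ takes only two values, every query can be written as
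$$\phi(x,f_s(x))=\phi_0(x)+(h_s-\kappa)\psi(x),$$
where $\phi_0$ and $\psi$ do not depend on $s$ and $|\psi|\le2$. The functions $h_s-\kappa$ are orthogonal, with squared norm at most $1/4$. Bessel's inequality gives
$$\sum_{s\in\mathcal S}\Big(\int(h_s-\kappa)\psi\,d\nu\Big)^2\le1.$$
At tolerance $1/Q$, the answer $\int\phi_0\,d\nu$ is therefore valid for all but at most $Q^2$ values of $s$.

Give this answer whenever it is valid, and fix the random bits of an algorithm that makes $Q$ queries. All but at most $Q^3$ values of $s$ then lead to the same output, which is accurate for at most one of them. For a uniformly random $s$, the success probability is at most $(Q^3+1)/q^{rd-1}$. ∎

It remains to choose the parameters. Let $\ell=\log k/\log(1/\varepsilon)\in[1,p]$, and set
$$r=\lceil\ell/16\rceil,\qquad d=\lfloor\sqrt{p/r}\rfloor-1.$$
For large $p$, Bertrand's postulate gives an odd prime $q\in[\frac12\varepsilon^{-1/24},\varepsilon^{-1/24}]$. Since $p\le\varepsilon^{-1/3}$ and $r\le\ell$, we have
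$$L\le\varepsilon^{-1/4},\qquad L^r\le k,\qquad rL^3=(rd^2)\,d\,q^6\le p^{3/2}\varepsilon^{-1/4}\le\varepsilon^{-3/4}.$$
So Lemma 3 applies when $p$ is large. Moreover, $r\le p/9$, which gives $d\ge2$ and $d\ge\frac13\sqrt{p/r}$. Therefore
$$(rd-1)\log q\ge\tfrac16\sqrt{pr}\,\log q\ge c\sqrt{p\,\log k\,\log(1/\varepsilon)}.$$
Since $\log(k/\varepsilon)\le2\log k$, this proves Theorem 2. ∎

## IV. Discussion

The square root in (I.2) comes from convexity. Every piece of $f_\star$ lies below $f_\star$ everywhere, so an average of responses over any region constrains all the pieces at once.

Without convexity, the saving disappears. Take $r=1$ and $q=3$ in Lemma 3, and write $h_s(u)=\chi(\langle s,u\rangle)$. Both $\chi(t)+t^2$ and $t^2$ are convex on the integers. Hence $h_s$ is a difference of two max-affine functions of $u$ itself, each with $O(d)$ pieces and polynomially bounded coefficients. The same query argument shows that such differences have statistical query complexity $2^{\Omega(p)}$ at inverse-polynomial accuracy.

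Algorithm 1 is meant to establish the worst-case complexity, and we do not propose it for practical use. The lower bound applies only to statistical query algorithms. Three questions remain open.

1. Condition (II.1) tolerates adversarial *downward* gross errors only at the rate $\varepsilon/M$. The local guarantee of [1] tolerates an inverse-polynomial rate. Can that rate be tolerated in time $2^{\tilde O(\sqrt p)}$ for arbitrary covariates?
2. When $\log(1/\varepsilon)$ is much larger than $\log k$, we have no matching lower bound. What is the right dependence on $\varepsilon$ there?
3. Theorem 2 shows that the balanced choice of $T$ is optimal among statistical query algorithms. Is the rest of the trade-off between time and sample size optimal as well?

## Appendix

### A. Proof of Corollary 1

Condition on the covariates. Closed halfspaces through the origin have VC dimension $p$. By Sauer's lemma [18], they cut out at most $(n+1)^p$ subsets of the sample. Open halfspaces are their complements, so $\mathcal H_M$ cuts out at most $(n+1)^{2pM}$ subsets.

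By the sub-Gaussian tail bound and a union bound, the inequalities
$$\Big|\frac1n\sum_{i:\,x_i\in A}\xi_i\Big|\le\frac\varepsilon M,\qquad\forall A\in\mathcal H_M,$$
fail with probability at most $2(n+1)^{2pM}\exp(-n\varepsilon^2/(2\sigma^2M^2))$. By (II.3), this is at most $\delta$. When the inequalities hold, every choice of the $a_i$ satisfies (II.1) and $\frac1n\sum_iw_i\le\eta+\varepsilon$. Theorem 1 then gives
$$\int|\hat f-f_\star|\,d\mu\le20\varepsilon+2\eta,$$
except with a further probability $\delta$.

Let $\mathcal G$ be as in Step 3 of the proof of Proposition 1. For $g\in\mathcal G$, the function $|g-f_\star|$ takes values in $[0,2]$ on $\mathbb B$. By Hoeffding's inequality, the bounds
$$\int|g-f_\star|\,d\nu\le\int|g-f_\star|\,d\mu+\varepsilon,\qquad\forall g\in\mathcal G,$$
fail with probability at most $(3/\varepsilon)^{pM}e^{-n\varepsilon^2/2}\le\delta$. The estimate $\hat f$ is uniformly within $\varepsilon$ of a member of $\mathcal G$. Its error under $\nu$ therefore exceeds its error under $\mu$ by at most $3\varepsilon$. ∎

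### B. Proof of Theorem 3

Apply Corollary 1 with $\delta=1/30$ and the value of $T$ in Theorem 1. Since $k\le1/\varepsilon$, we have $\Gamma=O(\sqrt p\log(1/\varepsilon))$, so the cost is as claimed. With probability at least $0.9$,
$$\int|\hat f-f_\star|\,d\nu\le\zeta:=25\varepsilon.$$
Fix such an $\hat f$, and let $\hat\beta(x)$ be its active slope at $x$.

Let $h>0$ and $t=h\Delta/(2\sqrt p)$. Call $x$ *regular* if both of the following conditions hold.

1. Every cone $\mathcal C_j$ that contains $x$ also contains the $2p$ points $x\pm he_a$.
2. The bound $|\hat f-f_\star|\le t$ holds at $x$ and at these $2p$ points.

If $x\in\mathcal C_j$ is regular, then for $e=\pm e_a$,
$$h\langle\hat\beta(x),e\rangle\le\hat f(x+he)-\hat f(x)\le h\langle\beta_{\star,j},e\rangle+2t.$$
It follows that $\|\hat\beta(x)-\beta_{\star,j}\|_2\le2t\sqrt p/h=\Delta$.

We now bound the probability that $x\sim\nu$ is irregular. Fix $j$ and $e=\pm e_a$, and let $E=\mathcal C_j-\mathbb R_+e$. Then $E-he\subseteq E$. If $x\in\mathcal C_j$ and $x+he\in E$, convexity gives $x+he\in\mathcal C_j$. By (II.4),
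$$\nu\{x\in\mathcal C_j:\ x+he\notin\mathcal C_j\}\le\nu(E)-\nu(E-he)\le Sh.$$
So the first condition fails with probability at most $2pkSh$. By Markov's inequality and (II.4), the second fails with probability at most $(2p+1)\zeta/t+2pSh$. For the best choice of $h$, the total is at most
$$\min_{h>0}\Big(4pkSh+\frac{6p^{3/2}\zeta}{h\Delta}\Big)\le10\sqrt{\frac{p^{5/2}kS\zeta}{\Delta}}\le50\sqrt c\,\frac{\pi_{\min}}{\sqrt k}.$$

Draw $\lceil\pi_{\min}^{-1}\log(20k)\rceil$ fresh covariates. They meet every $\mathcal C_j$ with probability at least $0.95$. If $c$ is small enough, they are all regular with probability at least $0.95$. In that case their active slopes form a set within Hausdorff distance $\Delta$ of the true slopes.

Return a maximal subset of these slopes whose pairwise distances exceed $2\Delta$. No two of its members are within $\Delta$ of the same true slope, so it has at most $k$ members. By maximality, its Hausdorff distance from the true slopes is at most $3\Delta$. ∎
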